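# Moment-VFL: A Staircase Law for the Value of Class-Imbalanced Unaligned Data in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parties in vertical federated learning (VFL) often hold few aligned, labeled records and many unaligned, unlabeled ones with unknown class proportions. We ask how many aligned records the unaligned ones can save. We study $K$ Gaussian classes whose means at each party lie in a ball of radius $\delta\le1$ in $\mathbb R^d$, so that no party can separate the classes alone. The answer is a staircase. For bounded imbalance, and up to logarithmic factors, the number of aligned records needed per class starts at $d/\delta^2$. As the unaligned pools grow, it descends through the smaller of the values $K/\delta^2,\ K^{1/3}/\delta^2,\ K^{1/5}/\delta^2,\dots$ We determine all these heights and the pool size at which the descent begins. The main tool is a dimension-free theorem: the $K$-point configurations that share their even moments up to order $k$ can be covered by $\exp(O(K^{k/(k-1)}))$ small balls. This exponent is optimal. It improves the exponent $1+2/k$ that follows from work of Diakonikolas and Kane.

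## I. Introduction

In VFL, several parties hold different features of the same individuals, and one active party holds the labels. A record is *aligned* if every party has it. Aligned records are scarce, so many methods also use each party's unaligned, unlabeled pool [1]–[3]. Guo et al. [1] observed that these pools can be class-imbalanced, in a different way at each party. Their method, Proto-EVFL, uses class prototypes to exploit the pools despite this.

**Limitations of Existing Methods.** The analysis in [1] concerns the convergence of training. It does not say how many aligned records a pool can replace. The method also assumes that each party's data form separated clusters, whereas collaboration matters most when classes overlap at every party. For overlapping classes, the value of unlabeled data is known for two symmetric Gaussians [4]. That theory does not extend to many classes, where a pool can constrain the prototypes strongly without identifying them.

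**Proposed Methods.** A pool reveals low-order moments of the prototypes. We count the prototype configurations that are consistent with those moments, and use the aligned data to choose among them. A lower bound shows that this count gives the true cost.

Table I shows the result for $d\ge K$. Here $N$ is the pool size, and no class is more than $\Gamma$ times rarer than uniform. Each range is nonempty once $\delta$ is small, as happens when the signal is spread over many parties.

*Table I. Minimax cost for bounded $\Gamma$, up to logarithmic factors.*

| Range of $N/(\Gamma^2K^2)$ | Aligned records per class |
|---|---|
| up to $d\delta^{-4}$ | $d\,\delta^{-2}$ |
| $d\delta^{-4}$ to $K\delta^{-8}$ | $K\delta^{-2}$ |
| $d\delta^{-4}+K\delta^{-8}$ to $K^{1/3}\delta^{-12}$ | $K^{1/3}\delta^{-2}$ |
| $d\delta^{-4}+K\delta^{-2k}$ to $K^{1/(k-1)}\delta^{-2k-4}$, $k$ even | $K^{1/(k-1)}\delta^{-2}$ |

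**Main Contributions:**

- We find the optimal exponent for the metric entropy of configurations with given even moments. No separation, rank or genericity assumption is needed (Theorem 1).
- We prove bounds that match on every step of the staircase, for both prototype estimation and classification (Theorems 2 and 3).
- We locate the pool size below which unaligned data give no polynomial saving. It grows as $\Gamma^2$ with the imbalance (Corollary 1).
- We show that unknown class proportions can make a single unseen class superexponentially harder to learn (Proposition 3).

## II. Related Work

### A. Vertical Federated Learning

Unaligned data have been used through cross-view training [2], local semi-supervised learning [3] and prototypes [1]. These works design training procedures. We instead bound what any procedure can achieve, even with all the data in one place.

### B. Semi-supervised Learning

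When unlabeled data identify the mixture components, labels are needed only to name them [5], [6]. Ţifrea et al. [4] showed that, for two symmetric Gaussians, semi-supervised learning does not beat the better of the supervised and unsupervised rates. With many classes, we find wide ranges in which neither kind of data suffices alone.

### C. Method of Moments

Second moments reduce the dimension to $K$ [7]. Higher moments govern estimation at low signal strength [8], [9]. Carpentier and Verzelen [10] find jumps at $d=K^{2/q}$, for integers $q$, in low-degree thresholds for clustering without labels.

The closest result is due to Diakonikolas and Kane [11]. From moments up to order $k$, they cover each component mean by $\exp(\tilde O(K^{2/k}))$ balls. This gives entropy $\tilde O(K^{1+2/k})$ for the configuration. We bound the joint entropy directly. For $k=4$ the exponent falls from $3/2$ to the optimal $4/3$.

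### D. Information-Theoretic Tools

Our upper bound uses three known ideas:

- conditioning on a few observations to reduce dependence [12], [13];
- localization by a Gaussian channel [14];
- Gaussian smoothing to obtain lower-tail bounds [15], [16].

Our lower bounds use moment counting as in [17], the chi-square expansion of [8], and a standard strong data-processing argument [18]. The new step is Proposition 1, which turns the positivity of even powers into a bound on posterior uncertainty.

## III. Problem Definition

There are $M$ parties and $K\ge2$ classes. Let $B$ be the unit ball of $\mathbb R^d$, and let $0<\delta\le1$ and $\Gamma\ge1$ be known.

**Assumption 1. (Prototype Model)** Party $m$ has unknown prototypes $\mu^m_1,\dots,\mu^m_K\in B$. Given the class $z$, its feature vector has law $\mathcal N(\delta\mu_z^m,I_d)$, independently across parties.

**Assumption 2. (Class Imbalance)** Party $m$ has $N$ independent unlabeled samples with unknown class proportions $p^m_z\ge1/(\Gamma K)$. The proportions may differ between parties.

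In addition, the parties share $n$ aligned, labeled records per class. All records are independent. We drop the index $m$ when discussing one party, and write

$$\theta=(\mu,p),\qquad \|\mu\|^2=\frac1K\sum_z|\mu_z|^2 .$$

The *risk* of an estimator is $\mathbb E\|\hat\mu-\mu\|^2$. Let $n^*$ be the least $n$ for which some procedure has worst-case risk at most $1/4$ at every party. The aligned class means, divided by $\delta$, have risk $d/(n\delta^2)$. Hence $n^*\le\lceil4d\delta^{-2}\rceil$.

Classification error is measured on a fresh aligned record with a uniformly random class. Logarithms are natural. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the moment order $k$.

## IV. Methodology

### A. Overview

The moments of $\theta$ are

$$T_l^\theta=\sum_zp_z\,\mu_z^{\otimes l},\qquad T_l^\theta(u)=\sum_zp_z\langle\mu_z,u\rangle^l .$$

**Definition 1.** Two parameters are *$(k,\omega)$-close* if $|T_l^\theta(u)-T_l^{\theta'}(u)|\le\omega$ for all $u\in B$ and all even $l\le k$.

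A pool yields a confidence set whose members are pairwise $(k,\omega)$-close (Lemma 2). Given an even $k$ and an accuracy $\varepsilon$, Moment-VFL uses such sets as follows. It outputs zero if a confidence set is empty.

### B. Moment Filtering

Each party uses half of its pool to build a confidence set of order $2$ and tolerance $\varepsilon^2/(\Gamma K)$. It picks any member and lets $U$ be the span of that member's prototypes.

It then projects the other half of the pool onto $U$. There it builds a confidence set of order $k$ and tolerance

$$\omega=\frac{c}{\Gamma K}\Big(\frac{\varepsilon^2}{\log K}\Big)^k. \tag{1}$$

### C. Prototype Selection

Each party sends its moment estimates and its projected aligned features to the active party. For each party, the active party forms a smallest $\varepsilon$-cover $\mathcal C\subset(B\cap U)^K$ of the surviving configurations, in the norm $\|\cdot\|$. It outputs the member of $\mathcal C$ nearest to the class means divided by $\delta$. A new record is assigned to the class with the nearest estimated joint mean.

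### D. Sample Complexity Analysis

**Theorem 1. (Entropy)** Let $k\ge4$ be even, let $\varepsilon\in(0,1/2]$, and let $\omega$ be as in (1). In any dimension, the configurations in a pairwise $(k,\omega)$-close family have an $\varepsilon$-cover $\mathcal C$, drawn from the family, with

$$\log|\mathcal C|\le CK\big(\Gamma^2K\varepsilon^{-4k}\big)^{1/(k-1)}.$$

Conversely, let $K$ be large and $d\ge K^{1/(k-1)}$. Some family with uniform proportions and identical moments up to order $k$ requires $\log|\mathcal C|\ge cK(K/\log K)^{1/(k-1)}$ at $\varepsilon=1/2$.

**Theorem 2. (Upper Bound)** Let $k\ge2$ be even and $\varepsilon\in(0,1/2]$. Suppose

$$N\ge C\Big(\frac{\log K}{\varepsilon}\Big)^{5k}\Gamma^2K^2\big(d\delta^{-4}+\min(d,K)\,\delta^{-2k}\big),\qquad n\ge C\varepsilon^{-8}\delta^{-2}(\Gamma^2K)^{1/(k-1)}.$$

Then Moment-VFL, run with accuracy $\varepsilon/5$, has risk at most $\varepsilon^2$. Its expected classification error exceeds the Bayes error by at most $\varepsilon\delta\sqrt M$.

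**Theorem 3. (Lower Bound)** Let $k\ge2$ be even, let $\kappa>0$, and let $1\le r\le d$ be an integer. If $k\ge4$, assume $r^{k-3}\log K\le\kappa K$. Suppose

$$N\le\kappa\,\Gamma^2K^2r\,\delta^{-2k},\qquad n\le\kappa\, r\,\delta^{-2}.$$

Then there is a prior under which every procedure has average risk at least $1-2/K-24\kappa$.

Suppose also that $M\delta^2=\alpha\log K$ with $\alpha\ge16$. Under the same prior, the classifier that knows the prototypes has average accuracy at least $1-3/K$. Every learned classifier has average accuracy at most $\alpha(48\kappa+1/K)+\log2/\log K$.

Write $a\lesssim b$ if $a\le C(\log K)^Cb$. Write $a\ll b$ if $C(\log K)^Ca\le b$ for a suitably large $C$.

**Corollary 1. (Staircase)** Let $k\ge2$ be even, let $K$ be large, and suppose $d^{k-1}\ge K$.

(a) Suppose $k$ is the least such even integer, and put $N_0=\Gamma^2K^2d\,\delta^{-2k}$. If $N\ll N_0$, then $n^*\gtrsim d\,\delta^{-2}$. If $N\gg N_0$, then $n^*\lesssim(\Gamma^2K)^{1/(k-1)}\delta^{-2}$.

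(b) For any such $k$, suppose

$$d\delta^{-4}+\min(d,K)\,\delta^{-2k}\ \ll\ \frac N{\Gamma^2K^2}\ \ll\ K^{1/(k-1)}\delta^{-2k-4}.$$

Then $K^{1/(k-1)}\lesssim n^*\delta^2\lesssim(\Gamma^2K)^{1/(k-1)}$.

If $M\delta^2=\alpha\log K$ for a fixed $\alpha\ge16$, both parts also hold for reaching excess classification error $1/4$. The constants then depend on $\alpha$ as well.

We begin the proofs with two standard lemmas.

**Lemma 1.** If $F\ge0$, then $\mathbb E_QF-\mathbb E_PF\le\sqrt{2\,\mathrm{KL}(P\|Q)\,\mathbb E_QF^2}$.

**Proof.** For $s\ge0$ we have $e^{-s}\le1-s+s^2/2$. So for $\lambda>0$,

$$\log\mathbb E_Qe^{-\lambda F}\le-\lambda\mathbb E_QF+\tfrac12\lambda^2\mathbb E_QF^2 .$$

By the Donsker–Varadhan inequality, the left side is at least $-\lambda\mathbb E_PF-\mathrm{KL}(P\|Q)$. Optimize over $\lambda$. ∎

**Lemma 2.** Let $\omega,\beta\in(0,1)$. In dimension $d'$, a pool of size $C\delta^{-2k}\omega^{-2}(d'+\log(2/\beta))$ yields a pairwise $(k,\omega)$-close set that contains the true parameter with probability at least $1-\beta$.

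**Proof.** Take a $1/(2k)$-net of the unit sphere with at most $(1+4k)^{d'}$ points. Let $W$ be a pool sample, $u$ a unit vector, and $\mathrm{He}_l$ the $l$-th Hermite polynomial. Then $\delta^{-l}\mathrm{He}_l(\langle W,u\rangle)$ has mean $T_l^\theta(u)$ and variance at most $C\delta^{-2l}$.

Median-of-means estimation and a union bound give accuracy $\omega/4$ at all net points, for all even $l\le k$, with probability at least $1-\beta$. Keep the parameters that fit these estimates to within $\omega/4$.

The moments of two kept parameters differ by at most $\omega/2$ on the net. Kellogg's inequality [19] states that $\sup_B|\nabla f|\le l\sup_B|f|$ for a homogeneous polynomial $f$ of degree $l$. Thus $\sup_B|f|$ is at most twice the maximum of $|f|$ on the net. ∎

We now turn to the main step. Each prototype contributes a bump to the polynomial $T_k^\theta$. If the prototype is uncertain while the polynomial is known, the other prototypes must move to cancel the bump. Even powers are nonnegative, so this takes many coordinated movements. A mutual information bound limits such coordination.

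Let $\theta$ be random, supported on finitely many pairwise $(k,\omega)$-close parameters. A *look of strength $t$* is a pair $(z,\mu_z+g/\sqrt t)$. Here $z$ is uniform on $[K]$ and $g$ is standard Gaussian, both drawn afresh. A look of strength $\infty$ is noiseless. For a finite collection $S$ of looks, define

$$\Psi(S,t)=\mathbb E\big|\mu_z-\mathbb E[\mu_z\mid S,z,Y]\big|^2,$$

where $(z,Y)$ is a fresh look of strength $t$. Adding looks to $S$ cannot increase $\Psi$, and $\Psi(S,\infty)=0$.

**Proposition 1.** Let $k$ be even, $2\log K\le t<t'\le\infty$, and $1\le q\le K$. Form $S^+$ by adding $q-1$ looks of strength $t'$ to $S$. Then

$$\Psi(S^+,t)\le\Psi(S,t')+C\Big[\Gamma K\big(\omega+t^{(1-k)/2}q^{-1/2}\big)\Big]^{1/k}.$$

**Proof.** *Step 1: a probe.* Given $\theta$, and independently of all looks, draw $w\sim p$ and a standard Gaussian $h$. Put

$$v=\mu_w+h/\sqrt t,\qquad A=(w,v).$$

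Comparing the law of $A$ given $\theta$ with $\mathrm{Unif}[K]\otimes\mathcal N(0,I_d/t)$ gives $I(A;\theta)\le\log K+t/2\le t$.

Let $S_i$ be $S$ together with $i$ further looks of strength $t'$, so that $S_{q-1}=S^+$. By the chain rule and data processing,

$$\sum_{i=0}^{q-1}I(A;S_{i+1}\mid S_i)\le I(A;\theta)\le t .$$

Hence we can fix $i\le q-1$ such that a fresh look $(z,Y)$ of strength $t'$ satisfies

$$I(A;Y\mid S_i,z)\le t/q. \tag{2}$$

*Step 2: a test direction.* Add independent noise to $Y$ to obtain a look $(z,Y^-)$ of strength $t$. Define

$$b=\mathbb E[\mu_z\mid S_i,z,Y^-],\qquad u=\mathbb E[\mu_z\mid S_i,z,Y]-b .$$

Then $|u|\le2$ and $u=\mathbb E[\mu_z-b\mid S_i,z,Y,Y^-]$. Orthogonality of conditional expectations gives

$$\Delta:=\mathbb E\langle\mu_z,u\rangle=\mathbb E|u|^2=\Psi(S_i,t)-\Psi(S_i,t')\ge\Psi(S^+,t)-\Psi(S,t'). \tag{3}$$

Fix $y\in B$ and put $\xi=\langle y,\mu_z-Y^-\rangle$. This is a centered Gaussian of variance at most $1/t$, independent of $(S_i,z)$. Moreover,

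$$\langle y,\mu_z-b\rangle=\xi-\mathbb E[\xi\mid S_i,z,Y^-].$$

Conditional expectation contracts $L^{2k}$ norms, so

$$\mathbb E\big[\langle y,u\rangle^{2k}\mid S_i,z\big]^{1/(2k)}\le2\sqrt{2k/t}. \tag{4}$$

*Step 3: a decoupled copy.* Given $(S_i,z)$, draw $u'$ from the conditional law of $u$, independently of everything else. Apply (4) with $y=\mu_w$. Since $|u'|\le2$, the term $\langle h,u'\rangle/\sqrt t$ obeys the same bound. Minkowski's inequality yields

$$\mathbb E\big[\langle v,u'\rangle^{2k}\mid\theta,S_i,z,w\big]\le(32k/t)^k. \tag{5}$$

*Step 4: the moment constraint.* For a fixed vector $x$, let

$$G_\theta(x)=\mathbb E[\langle v,x\rangle^k\mid\theta]=\sum_{l\text{ even}}\binom kl(k-l-1)!!\,\Big(\frac{|x|^2}t\Big)^{(k-l)/2}T_l^\theta(x).$$

Fix $\theta_0$ in the support. Since $t\ge1$, closeness gives $|G_\theta(x)-G_{\theta_0}(x)|\le C\omega$ whenever $|x|\le2$.

Given $\theta$, the probe is independent of $(u,u')$. Also $u$ and $u'$ have the same law, so $\mathbb EG_{\theta_0}(u)=\mathbb EG_{\theta_0}(u')$. Therefore

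$$\mathbb E\langle v,u\rangle^k-\mathbb E\langle v,u'\rangle^k=\mathbb EG_\theta(u)-\mathbb EG_\theta(u')\le C\omega. \tag{6}$$

*Step 5: positivity.* We split the left side of (6) according to whether $w=z$. Since $k$ is even, Jensen's inequality gives

$$\mathbb E\big[\mathbf 1_{w=z}\langle v,u\rangle^k\big]\ge\mathbb E\big[p_z\langle\mu_z,u\rangle^k\big]\ge\frac{\Delta^k}{\Gamma K}.$$

Since $\Pr(w=z)=1/K$, inequality (5) gives

$$\mathbb E\big[\mathbf 1_{w=z}\langle v,u'\rangle^k\big]\le\frac1K(32k/t)^{k/2}.$$

For the remaining terms, let $P$ be the law of $(S_i,z,A,u)$ and $Q$ the law of $(S_i,z,A,u')$. By (2) and data processing,

$$\mathrm{KL}(P\|Q)=I(A;u\mid S_i,z)\le t/q .$$

Apply Lemma 1 to the nonnegative function $\mathbf 1_{w\ne z}\langle v,u\rangle^k$, and use (5):

$$\mathbb E\big[\mathbf 1_{w\ne z}\langle v,u'\rangle^k\big]-\mathbb E\big[\mathbf 1_{w\ne z}\langle v,u\rangle^k\big]\le\sqrt{2t/q}\,(32k/t)^{k/2}.$$

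Insert these three bounds into (6). Since $1/K\le\sqrt{2t/q}$, we obtain

$$\frac{\Delta^k}{\Gamma K}\le C\omega+2\sqrt{2t/q}\,(32k/t)^{k/2}.$$

Together with (3), this proves the proposition. ∎

**Proof for Theorem 1.** Take a maximal set $\mathcal C$ of configurations in the family with pairwise distances greater than $\varepsilon$. It is a finite $\varepsilon$-cover. Let $\mu$ be uniform on $\mathcal C$, paired with proportions that place it in the family.

Put $r=C_1(\Gamma^2K\varepsilon^{-4k})^{1/(k-1)}$ with $C_1$ large. In particular $r\ge2\log K$. Let $L=\lceil\log_4K\rceil$, and set

$$t_j=2^jr,\qquad q_j=\lceil4^{-j}K\rceil,\qquad 0\le j\le L.$$

Start with no looks, and apply Proposition 1 with $(t,t',q)=(t_L,\infty,q_L)$. This adds no looks, because $q_L=1$. Then apply it with $(t_j,t_{j+1},q_j)$ for $j=L-1,\dots,0$. The resulting collection $S$ satisfies

$$\Psi(S,r)\le C\Big(\frac{\Gamma^2K}{r^{k-1}}\Big)^{1/(2k)}\sum_{j=0}^L2^{-j(k-3)/(2k)}+C(L+1)(\Gamma K\omega)^{1/k}.$$

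The sum is bounded because $k\ge4$. For $C_1$ large and the constant in (1) small, we get $\Psi(S,r)\le\varepsilon^2/8$.

Now also observe each of the $K$ prototypes at strength $r$. This gives an estimator with risk at most $\varepsilon^2/8$. By Markov's inequality, it lies within $\varepsilon/2$ of $\mu$ with probability at least $1/2$. In that case it identifies $\mu$ in $\mathcal C$.

The observations are independent given $\theta$, and one of strength $t$ carries at most $t/2$ nats about $\theta$. The total information is therefore at most

$$\frac{Kr}2+\sum_{j<L}(q_j-1)\frac{t_{j+1}}2\le\frac{Kr}2+Kr\sum_{j\ge0}2^{-j}=\frac52Kr .$$

Fano's inequality gives $\log|\mathcal C|\le5Kr+2\log2$.

For the converse, let $r=\lfloor(K/(16\log(K+1)))^{1/(k-1)}\rfloor$. Consider the $2^{Kr}$ configurations with prototypes in $\{\pm r^{-1/2}\}^r$. Their moments up to order $k$ are determined by at most $r^k$ sums of $K$ signs. So some family with identical moments contains at least a fraction $(K+1)^{-r^k}\ge e^{-Kr/16}$ of the configurations.

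Two configurations in one ball of radius $1/2$ differ in at most a quarter of their signs. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-Kr/8}$. Hence at least $e^{Kr/16}$ balls are needed. ∎

**Proof for Theorem 2.** It suffices to show that the method, run with accuracy $\varepsilon$, has risk at most $25\varepsilon^2$. By Lemma 2 and $\dim U\le\min(d,K)$, both confidence sets are correct except with probability $2\varepsilon^2$. The loss is at most $4$, so failure contributes at most $8\varepsilon^2$.

Suppose both sets are correct. For a unit vector $u\perp U$, the member that defined $U$ has $T_2(u)=0$. Therefore

$$\frac{\langle\mu_z,u\rangle^2}{\Gamma K}\le T_2^\theta(u)\le\frac{\varepsilon^2}{\Gamma K}.$$

So every prototype is within $\varepsilon$ of $U$, and some $\mu^\circ\in\mathcal C$ has $\|\mu^\circ-\mu\|\le2\varepsilon$. For $k\ge4$, Theorem 1 bounds $\log|\mathcal C|$. For $k=2$, a volume bound gives $\log|\mathcal C|\le K^2\log(3/\varepsilon)$.

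The scaled class means equal $\mu+g/(\delta\sqrt n)$, where $g$ is standard Gaussian in $\mathbb R^{dK}$ and independent of $\mathcal C$. Projecting them onto $U$ does not change the nearest member of $\mathcal C$. Let $\Xi$ be the largest absolute component of $g$ along a direction $\nu-\mu^\circ$ with $\nu\in\mathcal C$. Then $\mathbb E\,\Xi^2\le4\log(2|\mathcal C|)$. The definition of $\hat\mu$ gives

$$\|\hat\mu-\mu\|^2-\|\mu^\circ-\mu\|^2\le\frac{2\,\Xi\,\|\hat\mu-\mu^\circ\|}{\delta\sqrt{nK}}.$$

By the triangle inequality, $\|\hat\mu-\mu\|\le2\varepsilon+2\Xi/(\delta\sqrt{nK})$. The conditional risk is thus at most

$$8\varepsilon^2+\frac{32\log(2|\mathcal C|)}{nK\delta^2}\le9\varepsilon^2 .$$

For classification, the nearest-mean rule is the Bayes rule of the fitted model. Its excess error is at most twice the total variation distance between the true and fitted models. By Pinsker's inequality this is at most

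$$\delta\Big(\sum_m\|\hat\mu^m-\mu^m\|^2\Big)^{1/2}. \tag{7}$$

Taking expectations completes the proof. ∎

For the lower bound we use the following prior, independently at each party. Let $J=\lfloor(K-1)/2\rfloor$, and draw $\sigma_1,\dots,\sigma_J$ independently and uniformly from $\{\pm1\}^r$.

- Classes $2j-1$ and $2j$ have prototypes $\pm\sigma_j/\sqrt r$ and proportions $1/(\Gamma K)$. We call them *paired*.
- The remaining one or two classes have prototype zero and share the remaining mass equally.

Let $D$ denote all training data. The other parties' data are independent of this party's signs and data.

**Proposition 2.** Under the hypotheses of Theorem 3, $I(\sigma;D)\le6\kappa Kr$.

**Proof.** The aligned records carry at most $Kn\delta^2/2\le\kappa Kr/2$ nats.

Let $T_{<k}$ be the list of moments of order below $k$. Odd moments vanish, so this list is constant if $k=2$. If $k\ge4$, it is determined by at most $r^{k-2}$ sums of $J$ signs. Its entropy is then at most $r^{k-2}\log K\le\kappa Kr$.

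Let $\theta'$ be an independent copy of $\theta$ given $T_{<k}$. Write $Q_\theta$ for the pool density and $\phi$ for the standard Gaussian density. The pairing and the inequality $\cosh\ge1$ give $Q_{\theta'}\ge e^{-1/2}\phi$. Expanding the identity $\int\phi(\cdot-x)\phi(\cdot-y)/\phi=e^{\langle x,y\rangle}$ in a power series gives

$$\int\frac{(Q_\theta-Q_{\theta'})^2}{\phi}=\sum_l\frac{\delta^{2l}}{l!}\big\|T_l^\theta-T_l^{\theta'}\big\|_F^2. \tag{8}$$

Only even $l\ge k$ contribute. Each $T_l^\theta$ is a sum of $J$ independent tensors of norm $2/(\Gamma K)$, so

$$\mathbb E\big\|T_l^\theta-T_l^{\theta'}\big\|_F^2\le2\,\mathbb E\big\|T_l^\theta-\mathbb ET_l^\theta\big\|_F^2\le\frac4{\Gamma^2K}.$$

Now use convexity of KL, the bound $\mathrm{KL}\le\chi^2$, and $e^{1/2}(\cosh1-1)<1$:

$$I(\sigma;\text{pool}\mid T_{<k})\le N\,\mathbb E\,\mathrm{KL}(Q_\theta\|Q_{\theta'})\le\frac{4N\delta^{2k}}{\Gamma^2K}\le4\kappa Kr .$$

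The pool and the aligned records are independent given $\sigma$. Adding the three bounds proves the claim. ∎

**Proof for Theorem 3.** For a uniform sign $s$ and any variable $V$, Pinsker's inequality gives

$$\mathbb E\big(\mathbb E[s\mid V]\big)^2\le2I(s;V). \tag{9}$$

The $Jr$ signs are independent, so their separate mutual informations with $D$ sum to at most $I(\sigma;D)$. The Bayes risk is therefore at least

$$\frac2K\Big(J-\frac2rI(\sigma;D)\Big)\ge1-\frac2K-24\kappa .$$

Next consider a test record from a paired class, at one party. Its first $r$ coordinates are $X_a=\rho s_a+g_a$, where $\rho=\delta/\sqrt r$ and $s=\pm\sigma_j$. The other coordinates are pure noise.

Suppose $V$ is independent of $X_a$ given $s_a$. The density of $X_a$ given $V$, relative to its marginal, is $1+\mathbb E[s_a\mid V]\tanh(\rho X_a)$. Since $\mathbb E\tanh^2(\rho X_a)\le2\rho^2$, the bound $\mathrm{KL}\le\chi^2$ and (9) give $I(V;X_a)\le4\rho^2I(V;s_a)$. By the chain rule,

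$$I(D;X)\le\sum_aI(D,s_{<a};X_a)\le4\rho^2\sum_aI(D,s_{<a};s_a)=4\rho^2I(D;\sigma_j).$$

All paired classes have the same prior predictive law $Q_0$. A zero class has divergence at most $\delta^2/2$ from $Q_0$, by convexity. Given the test label $y$ and the data, the parties' test features are independent. Comparing their law with $Q_0^{\otimes M}$ gives

$$I(y;X^1,\dots,X^M\mid D)\le M\Big(\frac{8\rho^2}KI(\sigma;D)+\frac{\delta^2}K\Big)\le M\delta^2\Big(48\kappa+\frac1K\Big).$$

Fano's inequality gives the stated bound on accuracy.

Finally, suppose the prototypes are known. A record is nearer to a wrong joint mean at distance $R$ with probability at most $e^{-R^2/8}$. For classes in different pairs,

$$\mathbb Ee^{-R^2/8}=\Big(\frac{1+e^{-\delta^2/(2r)}}2\Big)^{Mr}\le e^{-M\delta^2/8}\le K^{-2}.$$

The same bound holds between a paired class and either its partner or a zero class. Take a union bound, and count the zero classes as errors. The total error is at most $3/K$. ∎

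**Proof for Corollary 1.** The upper bounds are Theorem 2. For the lower bounds, use Theorem 3 with $\kappa=1/100$.

In (a), take $r=d$ if $k=2$. If $k\ge4$, minimality gives $d^{k-3}<K$, so we may take $r=\lfloor\kappa d/\log K\rfloor$. In (b), use order $k+2$ and $r=\lfloor(\kappa K/\log K)^{1/(k-1)}\rfloor$.

For classification, take $\kappa=1/(500\alpha)$ and $\varepsilon=(16\alpha\log K)^{-1/2}$. ∎

### E. Privacy Analysis

Proto-EVFL returns prototypes instead of gradients in order to limit label leakage [1]. In Moment-VFL, passive parties receive no training messages, so training tells them nothing about the labels. Theorem 3 allows arbitrary communication. Thus, for bounded $\Gamma$, feedback saves at most logarithmic factors on the steps of Corollary 1(b). We make no claim about the privacy of the passive parties' features.

## V. Discussions

### A. Zero-Shot and Few-Shot

The staircase assumes that every class has aligned records. An unseen class behaves differently, as a classical moment-matching argument in the style of [8] shows.

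**Proposition 3.** Let $K\ge6$. Suppose $\mu_1,\dots,\mu_{K-1}$ are known and class $K$ has no aligned records.

(a) If $p$ is known, then $N\ge\Gamma^2K^2(d+1)/(\varepsilon\delta)^2$ suffices for $\mathbb E|\hat\mu_K-\mu_K|^2\le\varepsilon^2$.

(b) If $p$ is unknown and $\Gamma\ge2$, the worst-case squared error is at least $1/8$ whenever $N\le K!\,\delta^{-2K}/36$.

**Proof.** For (a), solve the first-moment equation for $\mu_K$. The pool mean has total variance at most $(d+1)/N$.

For (b), work on one coordinate axis. Let $x_j=\cos(j\pi/K)$ for $0\le j\le K$. Put signed mass $\nu_j=(-1)^j/K$ at $x_j$, halved at the two endpoints. By discrete Chebyshev orthogonality, $\nu$ annihilates polynomials of degree below $K$. Also $\sum_j|\nu_j|=1$.

Let $a=2$, and let $b$ be the odd member of $\{K-2,K-1\}$. Then $x_a-x_b\ge1$. Place the seen classes at the other $K-1$ nodes.

In the first model, the unseen class is at $x_a$ and the seen proportions are $1/K+\nu_j/2$. In the second, it is at $x_b$ and they are $1/K-\nu_j/2$. The unseen proportion is $1/K$ in both. The two mixing measures differ by $\nu$.

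The second measure has mass at least $1/5$ on each closed half-line, so its pool density is at least $\phi/9$. By (8), the divergence per sample is at most $18\delta^{2K}/K!$. The two pool laws therefore have total variation distance at most $1/2$. Le Cam's two-point bound gives squared error at least $(x_a-x_b)^2/8\ge1/8$. ∎

### B. Both Kinds of Data Are Needed

Consider a step of Corollary 1(b) with bounded $\Gamma$ and $d\gg K^{1/(k-1)}$. The aligned data that suffice there are too few to succeed alone. The pool alone cannot recover the prototypes to small constant error, even as an unordered list. If it could, least squares over the $K!$ orderings would succeed with $n=O(\delta^{-2}\log K)$, contradicting Theorem 3. So the two-class conclusion of [4] fails for many classes, by a polynomial factor.

### C. Limitations

The results are worst-case statements for Gaussian noise and fixed $k$. Moment-VFL searches an exponentially large cover, so it is not an efficient algorithm.

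Two quantitative gaps remain. First, we locate the onset of the descent and the drops at orders $2$ and $4$ up to logarithms, but later drops only within a further factor of $K$. Second, if $\Gamma$ grows polynomially in $K$, the bounds on a step's height differ by $\Gamma^{2/(k-1)}$.

## VI. Conclusion

For overlapping Gaussian classes, unaligned data give no polynomial saving until the pool resolves an even moment of order $k$ with $d^{k-1}\ge K$. With bounded imbalance, that moment reduces the effective dimension of each prototype to $K^{1/(k-1)}$. No procedure does substantially better until the pool becomes informative about the next even moment. Imbalance delays the onset by a factor of $\Gamma^2$, and it is far more costly for a class with no aligned records.
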